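# A Sharp Threshold for Weisfeiler–Lehman Label Inclusion on Sparse Random Graphs of Large Average Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph features are expressive, but evaluating them requires subgraph isomorphism tests. Yoshida, Takeuchi, and Karasuyama relaxed this test to the *approximate subgraph isomorphism feature* (ASIF), which compares Weisfeiler–Lehman labels by inclusion. We study how far ASIF can be improved by any *sound filter*, that is, any comparison of the same labels that never discards a true match. The pattern and the host are independent unlabeled Erdős–Rényi graphs with $n^\beta$ and $n$ vertices, $0<\beta<1$, and constant average degrees $\mu<\lambda$. For large $\mu$, the pattern is absent with high probability, and we prove a threshold at

$$\lambda=\mu+\sqrt{2\mu\log\frac{(1+o_\mu(1))\,\mu}{4\pi\log^2\mu}} .$$

Below the threshold, ASIF rejects the pattern after $\log^* n+O(1)$ rounds, and no sound filter saves more than a constant number of rounds. Above it, every sound filter with $o(\log n)$ rounds accepts the absent pattern. For large $\mu$, the same threshold decides whether an infinite Poisson Galton–Watson tree can embed in an independent one.

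## 1 Introduction

Interpretable graph metric learning (Yoshida et al., 2021) represents a graph by the patterns that it contains. Its pruning rules apply to any non-negative feature that does not increase as the pattern grows. Using this freedom, Yoshida et al. (2021, Section 6.3) introduced ASIF, which replaces subgraph isomorphism by a recursive matching of Weisfeiler–Lehman (WL) labels. ASIF is monotone, is computable in polynomial time, and never misses a pattern that is present.

These properties do not tell us when ASIF reports a pattern that is absent. They also leave open whether a better comparison of the labels, or more re-labeling rounds, would remove such errors. We answer these questions for independent sparse random graphs without vertex-labels, where the pattern has $n^\beta$ vertices and a large constant average degree $\mu$. Our results are the following.

- We locate the host degree at which ASIF with $o(\log n)$ rounds loses the ability to reject the pattern. It is approximately $\mu+\sqrt{2\mu\log\mu}$, and we determine it up to an additive $o(\sqrt{\mu/\log\mu})$.
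- Above this threshold, every sound filter with $o(\log n)$ rounds also fails, regardless of its computational cost.
- Between $\mu$ and the threshold, $\log^* n\pm O(1)$ rounds are sufficient for ASIF and necessary for every sound filter.

In this model, ASIF is therefore asymptotically optimal among sound filters in both density and depth. Its range is nevertheless narrow: for large $\mu$, a host whose average degree is one percent higher than that of the pattern already produces a false positive.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 states the main theorems, which Section 5 reduces to lemmas on branching processes. Section 6 gives three extensions. The appendix contains the proofs.

## 2 Related Work

The labels used by ASIF come from the WL kernel (Shervashidze et al., 2011). Recursive matching of neighborhoods also appears in the pseudo subgraph isomorphism test of He and Singh (2006) and in the constraint-programming filters of Zampelli et al. (2010) and Solnon (2010). Learned embeddings that preserve the inclusion of one-hop neighborhoods serve the same purpose (Ye et al., 2026). We are not aware of a density threshold for such filters on sparse random graphs.

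The closest probabilistic results concern tree correlation testing (Ganassali et al., 2024; Maier and Massoulié, 2025). The model of Maier and Massoulié includes the problem of distinguishing a random Poisson($\mu$) subtree of a Poisson($\lambda$) Galton–Watson tree from an independent tree. One-sided testing is impossible if $\mu/\lambda\le\alpha$, where $\alpha\approx0.338$ is Otter's constant. It is possible for any fixed larger ratio when the degrees are large. Because inclusion is itself a test, their impossibility result implies that independent infinite trees embed with positive probability when $\lambda\ge\mu/\alpha\approx2.96\mu$. For large $\mu$, we lower this to $\mu+(1+o(1))\sqrt{2\mu\log\mu}$ and prove a matching converse. Their tests may reject true matches, so the gap between the two thresholds is the price of soundness.

Pakes and Dekking (1991) characterized when a Galton–Watson tree contains an infinite regular tree. Angel et al. (2026) studied the largest common subtree of two critical trees. In our setting, both trees are random and supercritical. Our treatment of rare subtrees is inspired by parking on trees (Curien and Hénard, 2022), in which excess demand accumulates toward the root. The product over tree types in Appendix E follows the spirit of Ganassali et al. (2024).

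## 3 Formulation

### 3.1 Label Inclusion and Sound Filters

Graphs are simple, all vertices carry the same label, and subgraphs need not be induced. Let $L_G(v,h+1)$ be the WL label of $v$ after $h$ rounds. It consists of $L_G(v,h)$ and the multiset of the labels $L_G(v',h)$ of the neighbors of $v$.

For a vertex $u$ of a pattern $P$ and a vertex $v$ of a host $G$, the relation $u\sqsubseteq_0v$ always holds. We write $u\sqsubseteq_{h+1}v$ if $u\sqsubseteq_hv$ and there is an injection $\sigma:N(u)\to N(v)$ with $u'\sqsubseteq_h\sigma(u')$ for all $u'\in N(u)$. The relation $\sqsubseteq_h$ is the label inclusion of Yoshida et al. (2021) at level $T=h+1$. ASIF with $h$ rounds *accepts* if there is an injection $\sigma:V(P)\to V(G)$ with $u\sqsubseteq_h\sigma(u)$ for all $u$. Otherwise, it *rejects*.

A *sound filter* with $h$ rounds is any relation between labels that contains

$$\bigl(L_P(u,h+1),\,L_G(\psi(u),h+1)\bigr)$$

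for all graphs $P,G$, all subgraph embeddings $\psi:P\to G$, and all $u$. It accepts if some injection $V(P)\to V(G)$ respects the relation. ASIF is one such filter. A filter may depend on the model parameters, and it need not be monotone or efficiently computable.

### 3.2 Random Graph Model

Fix $\lambda>\mu>6$ and $0<\beta<1$, and put $m=\lfloor n^\beta\rfloor$. Let

$$P\sim\mathcal G(m,\mu/m),\qquad G\sim\mathcal G(n,\lambda/n)$$

be independent. "With high probability" (whp) refers to $n\to\infty$. Logarithms are natural, and $\log^*n$ is the number of logarithms needed to bring $n$ down to at most $1$.

Whp, $P$ has at least $2m$ edges. Given such a $P$, the expected number of embeddings in $G$ is at most $n^m(\lambda/n)^{2m}\to0$. Thus, the correct answer is whp to reject.

## 4 Limits of Label Inclusion

For $\gamma>0$ and large $\mu$, define

$$\Lambda_\gamma(\mu):=\mu+\sqrt{2\mu\log\frac{\gamma^2\mu}{4\pi\log^2\mu}},\qquad \epsilon:=\sqrt{\frac{2\log\mu}{\mu}} .$$

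### 4.1 Density Threshold

**Theorem 4.1 (Threshold).** *For every positive $\gamma\ne1$, there is $\mu_0$ such that the following hold for all fixed $\lambda>\mu\ge\mu_0$ and $\beta\in(0,1)$.*

*(a) If $\gamma<1$ and $\lambda\le\Lambda_\gamma(\mu)$, there is a constant $C=C(\mu,\lambda,\beta)$ such that ASIF with $h\ge\log^*n+C$ rounds rejects whp.*

*(b) If $\gamma>1$, $\lambda\ge\Lambda_\gamma(\mu)$, and $h=o(\log n)$, then whp every sound filter with $h$ rounds accepts.*

The threshold has a simple interpretation. Let $D\sim\mathrm{Poi}(\mu)$ and $D'\sim\mathrm{Poi}(\lambda)$ be independent. Paths from a pattern vertex multiply at rate $\mu$. Host paths whose degrees dominate those of a given pattern path multiply at a rate of about $\lambda\Pr(D'\ge D)$. If the second rate is smaller, the pattern eventually reaches a vertex of a degree that no compatible host path can reach. The two rates balance at $\gamma=1$. Part (b) shows that, above this point, no other local obstruction is likely.

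### 4.2 Number of Rounds

**Theorem 4.2 (Round Bound).** *For all fixed $\lambda>\mu>6$ and $\beta\in(0,1)$, there is a constant $C'$ such that, for $h\le\log^*n-C'$, whp every sound filter with $h$ rounds accepts.*

Hence, the number of rounds in Theorem 4.1(a) is optimal up to an additive constant.

## 5 Reduction to Branching Processes

Let $\mathcal T^\nu$ be the Galton–Watson tree with $\mathrm{Poi}(\nu)$ offspring, and let $\mathcal T^\nu_h$ be its truncation at depth $h$.

### 5.1 Acceptance by Every Sound Filter

For a finite rooted tree $t$, let $q_\lambda(t)$ be the probability that $t$ has a root-preserving embedding in $\mathcal T^\lambda$. Define

$$M_h(\mu,\lambda):=\mathbb E\bigl[1/q_\lambda(\mathcal T_h^\mu)\bigr].$$

This is the expected number of independent host trees that must be tried before one contains the pattern tree. It is non-increasing in $\lambda$.

**Lemma 5.1 (Transfer).** *Fix $\zeta\in(0,1]$ with $\mu+\zeta<\lambda-2\zeta$, and put $M=M_h(\mu+\zeta,\lambda-2\zeta)$. If $(2M)^h=n^{o(1)}$, then whp every sound filter with $h$ rounds accepts.*

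The next two lemmas supply the required bounds on $M_h$.

**Lemma 5.2 (Uniform Bound).** *Fix $\gamma>1$. For all sufficiently large $\mu$, all $\lambda\ge\Lambda_\gamma(\mu)$, and all $h$, we have $M_h(\mu,\lambda)\le1+\epsilon$.*

**Lemma 5.3 (Tower Bound).** *For fixed $\lambda>\mu>0$, we have $\log^*M_h(\mu,\lambda)\le h+O(1)$.*

### 5.2 Rejection by ASIF

Ruling out tree embeddings is not enough here, because ASIF may match a child of a pattern vertex to the parent of a host vertex. The following definition accounts for this. For a rooted tree $H$, let $H_x$ be the subtree formed by $x$ and its descendants.

A rooted tree $t$ of height at most $h$ is an *$(h,y)$-witness* if there is a set $\mathcal A$ of rooted trees with $\Pr(\mathcal T^\lambda\in\mathcal A)\le e^{-y}$ and the following property. Whenever a pattern contains a copy of $t$ rooted at $u$, and $u\sqsubseteq_hx$ for a vertex $x$ of a rooted host tree $H$, we have $H_x\in\mathcal A$. Enlarging a witness within height $h$ gives another witness.

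**Lemma 5.4 (Common Witnesses).** *Suppose that $\lambda>\mu\ge6$ and*

$$A:=3+\lambda\Pr(D'\ge D-1)<\mu. \tag{1}$$

*For every $y$, there is $h$ such that $\mathcal T^\mu_h$ is an $(h,y)$-witness with probability at least $1/2$.*

A large pattern also contains atypical neighborhoods, which give much stronger witnesses at small depth.

**Lemma 5.5 (Shallow Witnesses).** *Under the same assumptions, fix $\xi\in(0,1)$. For all large $n$, there is $h\le\log^*n+O(1)$ such that $\mathcal T^\mu_h$ is an $(h,2\log n)$-witness with probability at least $n^{-\xi}$.*

## 6 Extensions

### 6.1 Embedding Infinite Trees

**Theorem 6.1 (Tree Embedding).** *Fix a positive $\gamma\ne1$, let $\mu$ be sufficiently large, and let $\mathcal T^\mu$ and $\mathcal T^\lambda$ be independent, with $\lambda>\mu$.*

*(a) If $\gamma<1$ and $\lambda\le\Lambda_\gamma(\mu)$, then almost surely $\mathcal T^\mu$ is finite or is not isomorphic to a subgraph of $\mathcal T^\lambda$.*

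*(b) If $\gamma>1$ and $\lambda\ge\Lambda_\gamma(\mu)$, then $\mathcal T^\mu$ has a root-preserving embedding in $\mathcal T^\lambda$ with probability at least $1-\epsilon$.*

### 6.2 Connected Patterns

Graph mining produces connected patterns. This restriction does not affect our conclusions.

**Corollary 6.2.** *Whp, the largest component of $P$ is not a subgraph of $G$. Theorems 4.1 and 4.2 hold with this component in place of $P$.*

### 6.3 Logarithmically Many Rounds

The condition $h=o(\log n)$ in Theorem 4.1(b) cannot be relaxed, because of exceptional short cycles.

**Proposition 6.3.** *For all fixed $\lambda>\mu>6$, $\beta\in(0,1)$, and $c>0$, ASIF with $h\ge c\log n$ rounds rejects with probability bounded away from zero.*

## 7 Conclusions

For unlabeled sparse random graphs of large average degree, we determined when ASIF with $o(\log n)$ rounds can reject an absent pattern and how many rounds it needs. No sound filter improves either quantity asymptotically. Within this depth, an improvement must give up soundness, use information beyond the WL labels, or combine the labels by more than a vertex matching. Our analysis does not cover small labeled patterns such as molecular fragments. The limiting rejection probability above the threshold with unboundedly many rounds also remains open.

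# Appendix

## A Poisson Estimates

Write $F_b(k)=\Pr(\mathrm{Poi}(b)\ge k)$ and $\mathbb E[X;\mathcal E]=\mathbb E[X1_{\mathcal E}]$. For $0\le a<b$, let $X\sim\mathrm{Poi}(a)$ and $X'\sim\mathrm{Poi}(b)$ be independent, and put $Z=F_b(X)$.

Because $F_b(j)\ge\Pr(X'=j)$, summing a geometric series gives, for $k\ge b$,

$$\mathbb E[1/Z;X\ge k]\le\frac{b\,e^{b-a}}{b-a}\Bigl(\frac ab\Bigr)^k\le\frac b{b-a}\exp\Bigl(-\frac{(k-b)(b-a)}b-\frac{(b-a)^2}{2b}\Bigr). \tag{2}$$

On $X\le b$, we have $Z\ge1/2$, since an integer $j$ is a median of $\mathrm{Poi}(j)$. Hence $1/Z-1\le2(1-Z)$ there. The Chernoff bound gives $\mathbb E[1-Z]=\Pr(X'<X)\le e^{-(\sqrt b-\sqrt a)^2}$. Together with (2), this yields

$$\mathbb E[1/Z]\le1+\frac{3b}{b-a}\,e^{-(b-a)^2/(4b)}. \tag{3}$$

**Lemma A.1.** *Fix $\gamma>0$ and $\kappa\in(0,1)$. Let $\mu\to\infty$, $a=\mu+O(\mu^{0.96})$, and $b-a=\Lambda_\gamma(\mu)-\mu+O(\mu^{0.49})$. Then each of*

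$$\Pr(X'<X),\qquad\Pr(X'<X-1),\qquad\mathbb E[1/Z]-1$$

*equals $(1+o(1))\epsilon/\gamma$. Moreover, for large $\mu$,*

$$\Pr(Z<1-\mu^{-0.62})\le\mu^{-0.044},\quad\mathbb E[1/Z;Z<\kappa]\le\mu^{-0.9},\quad\mathbb E[1/Z;Z<\mu^{-0.7}]\le\mu^{-2}. \tag{4}$$

*Proof.* We use Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII). It implies that the standardized tails of $X$, $X'$, and $X-X'$ are $1+o(1)$ times the normal tails, uniformly for deviations $O(\sqrt{\log\mu})$.

For $z=(b-a)/\sqrt{a+b}$, we have $z^2=\log\frac{\gamma^2\mu}{4\pi\log^2\mu}+o(1)$. The two probabilities are therefore asymptotic to $e^{-z^2/2}/(z\sqrt{2\pi})\sim\epsilon/\gamma$.

Put $\sigma=\sqrt{2\mu\log\mu}\sim b-a$. For fixed $x>0$, a deviation of $X$ or $X'$ by $x\sigma$ in either direction has probability $\mu^{-x^2+o(1)}$. By (2),

$$\mathbb E[1/Z;X\ge b+x\sigma]\le\mu^{-1/2-2x+o(1)}.$$

The three bounds in (4) now follow in order.

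- If $X\le a+0.21\sigma$, then $1-Z\le\mu^{-0.6241+o(1)}$. The opposite event has probability $\mu^{-0.0441+o(1)}$.
- If $Z<\kappa$, then $X\ge b-O(\sqrt\mu)$, which has probability $\mu^{-1+o(1)}$. On $X\le b+\sigma/4$, we have $1/Z\le\mu^{1/16+o(1)}$. Larger values of $X$ contribute at most $\mu^{-1+o(1)}$.
- If $Z<\mu^{-0.7}$, then $X\ge b+0.8\sigma$, which contributes at most $\mu^{-2.1+o(1)}$.

Finally, $\mathbb E[1-Z]\le\mathbb E[1/Z]-1\le\mathbb E[1-Z]/\kappa+\mu^{-0.9}$. Since $\kappa$ can be arbitrarily close to $1$, the remaining claim follows. ∎

## B Local Structure of Random Graphs

The following facts are standard. We include the arguments for the forms that we use.

**Lemma B.1.** *Fix $\nu>1$, $\zeta\in(0,1]$, and $\theta\in(0,1)$. Let $\Gamma\sim\mathcal G(n,\nu/n)$ and $1\le h=o(\log n)$.*

*(i) Delete any fixed set of vertex pairs from $\Gamma$. For large $n$, the depth-$h$ breadth-first forest from any fixed set of roots can be coupled to lie inside independent copies of $\mathcal T_h^{\nu+\zeta}$.*

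*(ii) One can couple $\Gamma$ with $\lceil n^\theta\rceil$ independent copies of $\mathcal T_h^{\nu-\zeta}$ so that whp they are vertex-disjoint subgraphs of $\Gamma$.*

*(iii) The expected number of vertices whose induced ball of radius $h$ contains a cycle is $e^{O(h)}$. Whp, no ball of radius $2h$ contains two cycles.*

*Proof.* For (i), each offspring count is conditionally dominated by $\mathrm{Bin}(n,\nu/n)$, and hence by $\mathrm{Poi}(\nu+\zeta)$.

For (ii), build the trees successively. Each vertex draws $\mathrm{Poi}(\nu-\zeta)$ children uniformly, with replacement, from the unused vertices. While at least $(1-\zeta/\nu)n$ vertices are unused, each of them is hit independently with probability at most $\nu/n$. No pair is examined twice, so the chosen edges can be coupled inside $\Gamma$. The expected total size is at most $n^{\theta+o(1)}$, and each vertex makes a repeated draw with probability $O(1/n)$. Thus, the construction succeeds whp.

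For (iii), a ball containing a cycle contains a path of length $j\le h$ from its center to a cycle of length $k\le2h+1$. The expected number of such configurations is at most $\nu^{j+k}$. A ball with two cycles contains a minimal connected subgraph with $O(h)$ vertices and one more edge than vertices. There are $h^{O(1)}$ possible shapes, and their expected total number is $e^{O(h)}/n=o(1)$. ∎

## C Proof of Lemma 5.1 (Transfer)

The case $h=0$ is trivial. For $u\in V(P)$, let $U_u$ be the tree of non-backtracking walks of length at most $h$ from $u$. This is the truncated universal cover (Angluin, 1980). By induction on the rounds, its root has the same level-$(h+1)$ label as $u$. If $U_u$ embeds in $G$ with its root at $v$, soundness applied to the pattern $U_u$ forces every filter to relate $u$ to $v$.

Put $q_u=q_{\lambda-\zeta}(U_u)$. It suffices to show that whp

$$\sum_u1/q_u\le n^{\beta+o(1)}. \tag{5}$$

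Indeed, Lemma B.1(ii) provides $n^{(1+\beta)/2}$ independent trees that whp lie disjointly in $G$. By (5), we can reserve a separate batch of $\lceil(\log n)/q_u\rceil$ trees for each $u$. The batch fails to contain $U_u$ with probability at most $1/n$. Since $m=o(n)$, whp all batches succeed, which gives the required injection.

Vertices whose ball of radius $h$ is a tree contribute at most $mM=n^{\beta+o(1)}$ to the expectation of the sum in (5), by Lemma B.1(i).

For any other $u$, we may assume that its ball of radius $2h$ has a unique cycle $\mathcal C$. Its length is at most $2h+1$. Let $\Pi$ be the shortest path from $u$ to $\mathcal C$. We define side trees $\tau_x$ of depth at most $h$ as follows.

- For $x\in\mathcal C$, use the breadth-first forest of $P-E(\mathcal C)$ rooted at $V(\mathcal C)$.
- For $x\in\Pi\setminus\mathcal C$, use the breadth-first forest of $P-E(\Pi\cup\mathcal C)$ rooted at $V(\Pi\cup\mathcal C)$.

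Let $W(\mathcal C)$ and $W(\Pi)$ be the products of $1/q_{\lambda-2\zeta}(\tau_x)$ over these two sets of vertices, respectively.

Form a skeleton from $\Pi$ and two paths of length $h$ that wind around $\mathcal C$ in opposite directions. Attach $\tau_x$ to each skeleton vertex lying over $x$. The resulting tree contains $U_u$. To embed it in $\mathcal T^{\lambda-\zeta}$, split the children at the image of each skeleton vertex into independent Poisson families of means $\lambda-2\zeta$, $\zeta/2$, and $\zeta/2$. Use the first for $\tau_x$ and the others to continue the skeleton. Since $1-e^{-\zeta p/2}\ge\zeta p/4$ for $p\in[0,1]$, induction along the skeleton gives

$$1/q_u\le(4/\zeta)^{3h}\,W(\Pi)\,W(\mathcal C)^{\lceil(2h+1)/|\mathcal C|\rceil}. \tag{6}$$

Choose $\omega\to\infty$ with $\omega^h=n^{o(1)}$. By Lemma B.1(i), the expected sum of $W(\mathcal C)$ over cycles of length $k$ is at most $(\mu M)^k$. Therefore, with probability at least $1-\sum_{k\ge3}\omega^{-k}$, every cycle satisfies $W(\mathcal C)\le(\omega\mu M)^{|\mathcal C|}$. The last factor in (6) is then at most $(\omega\mu M)^{4h+2}=n^{o(1)}$.

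Similarly, the expected sum of $W(\Pi)$ over all pairs $(\Pi,\mathcal C)$ is at most $(h+1)(2h+1)(\mu M)^{3h+1}=n^{o(1)}$. Markov's inequality now proves (5). ∎

## D Proof of Lemma 5.2 (Uniform Bound)

We may take $\lambda=\Lambda_\gamma(\mu)$. Write $q=q_\lambda$ and $s=\mu/\lambda=1-(1+o(1))\epsilon$. In this section, asymptotics refer to $\mu\to\infty$ and are uniform in $h$.

**Greedy matching.** Let the root of $t$ have child subtrees $t_1,\dots,t_d$, in any order, and put $a_i=\lambda q(t_i)$. For independent exponential variables $E_i$ of mean $1$, we claim that

$$q(t)\ge\Pr(E_1+\dots+E_i\le a_i\text{ for all }i). \tag{7}$$

The children of the host root, together with their subtrees and independent uniform marks, form a Poisson process. The region of subtrees that contain $t_i$ has measure $a_i$. At step $i$, scan the unscanned part of this region in order of marks, and assign the first point found to $t_i$. The process on the unscanned region remains Poisson. Thus, the measure scanned is a fresh exponential variable $E_i$, unless the available region is exhausted first. That region has measure at least $a_i-E_1-\dots-E_{i-1}$, which proves (7).

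**Induction hypothesis.** Put $K=\mu^{1/4}$ and $q_h=q(\mathcal T_h^\mu)$. We prove

$$\Pr(q_h<1-\mu^{-0.6})\le\mu^{-0.04},\quad\Pr(q_h<\tfrac12)\le\mu^{-0.8},\quad R_h:=\mathbb E[1/q_h;\lambda q_h<2K]\le\mu^{-1.4}. \tag{8}$$

These hold for $h=0$ because $q_0=1$. Assume them for $h$, and classify the children of the root of $\mathcal T^\mu_{h+1}$ by their values $a_i$. The classes are independent Poisson processes. Let $N_j$ be the size of class $j$ and $\nu_j$ its mean. Table 1 lists the bounds implied by (8) and assigns a budget $B_j$ to each class.

*Table 1: Classes of children.*

| $j$ | Range of $a_i$ | Mean $\nu_j$ | Budget $B_j$ |
|---|---|---|---|
| 0 | $(0,2K)$ | $\le2KR_h\le2\mu^{-1.15}$ | $K$ |
| 1 | $[2K,\lambda/2)$ | $\le\mu^{0.2}$ | $K$ |
| 2 | $[\lambda/2,\lambda(1-\mu^{-0.6}))$ | $\le\mu^{0.96}$ | $\nu_2+\mu^{0.49}$ |
| 3 | $[\lambda(1-\mu^{-0.6}),\lambda]$ | $\mu-\nu_0-\nu_1-\nu_2$ | $\lambda(1-\mu^{-0.6})-2K-B_2$ |

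Sort the children by increasing $a_i$, and write $r=N_0$. For $j\ge1$, the sum $B_0+\dots+B_j$ is at most every value in class $j$. The event in (7) therefore holds if $E_i\le\min(a_i,K)/r$ for $i\le r$ and the exponentials of each class $j\ge1$ sum to at most $B_j$. Hence

$$q_{h+1}\ge QZ,\qquad Q:=\prod_{i\le r}\bigl(1-e^{-\min(a_i,K)/r}\bigr),\qquad Z:=\prod_{j=1}^3F_{B_j}(N_j). \tag{9}$$

Here $Q$ and the three factors of $Z$ are independent, and $Q=1$ if $r=0$.

**Classes 1–3.** Let $Y$ be the product of the first two factors of $Z$. By (3), $\mathbb E[1/Y]\le1+\mu^{-10}$. Consequently,

$$\mathbb E[1/Y;Y<1-1/\mu]\le\mu\,\mathbb E[1/Y-1]\le\mu^{-9}.$$

Lemma A.1 applies to the third factor because $B_3-\nu_3=\lambda-\mu+O(\mu^{0.49})$. Separating the event $Y<1-1/\mu$ and taking $\kappa=3/4$, we obtain

$$\begin{aligned}
\mathbb E[1/Z]&=1+(1+o(1))\epsilon/\gamma,&\Pr(Z<1-\mu^{-0.6})&=O(\mu^{-0.044}),\\
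\mathbb E[1/Z;Z<\tfrac12]&=O(\mu^{-0.9}),&\mathbb E[1/Z;Z<2\mu^{-3/4}]&=O(\mu^{-2}).
\end{aligned} \tag{10}$$

Since $\Pr(r\ge1)\le2\mu^{-1.15}$, the first two bounds in (8) follow for $h+1$.

**Class 0.** The integral of $1/a$ against the intensity measure of this class is $sR_h$. From $1/(1-e^{-x})\le1+1/x$ and $a_i<2K$, we get $1/Q\le\prod_{i\le r}4Kr/a_i$. Therefore,

$$\mathbb E[1/Q;r=1]\le4KR_h,\qquad\mathbb E[1/Q;r\ge2]\le\sum_{k\ge2}\frac{(4KkR_h)^k}{k!}=O(\mu^{-2.3}). \tag{11}$$

The event $\lambda q_{h+1}<2K$ implies $QZ<2\mu^{-3/4}$. We split $R_{h+1}$ into four cases.

1. If $r=0$, the contribution is $O(\mu^{-2})$ by (10).
2. If $r\ge2$, it is $O(\mu^{-2.3})$ by (10) and (11).
3. If $r=1$ and $a_1>\mu^{-0.6}$, then $Q\ge\mu^{-0.6}/2$, which forces $Z<1/2$. The contribution is at most $4KR_h\cdot O(\mu^{-0.9})=O(\mu^{-0.65})R_h$.
4. If $r=1$ and $a_1\le\mu^{-0.6}$, then $1/Q\le(1+\mu^{-0.6})/a_1$. The contribution is at most $(1+\mu^{-0.6})\,sR_h\,\mathbb E[1/Z]$.

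Adding these contributions gives

$$R_{h+1}\le\bigl(1-(1-1/\gamma-o(1))\epsilon\bigr)R_h+O(\mu^{-2})\le\mu^{-1.4}.$$

The last step uses $\gamma>1$ and $\mu^{-2}=o(\epsilon\mu^{-1.4})$. This completes the induction. Finally, (9)–(11) give

$$M_{h+1}\le\mathbb E[1/Q]\,\mathbb E[1/Z]=1+(1+o(1))\epsilon/\gamma\le1+\epsilon.\qquad∎$$

## E Proof of Lemma 5.3 (Tower Bound)

Let $p_h$ be the law of $\mathcal T^\mu_h$ on isomorphism classes. Call a law $r$ *extractable* if a tree with this law can be coupled to be a rooted subtree of $\mathcal T^\lambda$. In that case, $q_\lambda(t)\ge r(t)$ for every $t$. The law $p_h$ is extractable by thinning, and mixtures of extractable laws are extractable.

Put $s=\mu/\lambda$, $\eta=1-\sqrt s$, and $r_0=p_0$. Let $\tilde r_{h+1}$ be the law of a root with $\mathrm{Poi}(\lambda)$ children whose subtrees are independent samples from $r_h$. Define

$$r_{h+1}=\sqrt s\,p_{h+1}+\eta\,\tilde r_{h+1}.$$

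All these laws are extractable, so $1\le M_h\le S_h:=\sum_tp_h(t)/r_h(t)$.

A tree $t$ is determined by the multiplicities $N_\tau$ of its child subtrees. These are independent Poisson variables under both $p_{h+1}$ and $\tilde r_{h+1}$. Thus,

$$\frac{p_{h+1}(t)}{\tilde r_{h+1}(t)}=e^{\lambda-\mu}\prod_\tau x_\tau^{N_\tau},\qquad x_\tau:=\frac{s\,p_h(\tau)}{r_h(\tau)}\le\sqrt s .$$

Summing over the multiplicities gives

$$S_{h+1}\le\eta^{-1}e^{\lambda-\mu}\prod_\tau(1-x_\tau)^{-1}\le\eta^{-1}e^{\lambda-\mu+S_h/\eta}\le e^{CS_h}$$

for a constant $C\ge1$. Hence $2CS_{h+1}\le\exp(2CS_h)$, and the claim follows from $S_0=1$. ∎

## F Proof of Lemma 5.4 (Common Witnesses)

**A path of small weight.** A *spine* is a downward path $u_0,\dots,u_k$, together with all children of its vertices. If $u_i$ has $c_i$ children, the *weight* of the spine is

$$F_\lambda(c_k-1)\prod_{i<k}\bigl(3+\lambda F_\lambda(c_i-2)\bigr).$$

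Put $\eta=1/(12\lambda^2)$. We first find $k$ such that, with probability at least $1/2$, the root of $\mathcal T^\mu$ starts a spine of length $k$ and weight at most $\eta$.

Let $J$ be the largest integer with $F_\mu(J)\ge k\mu^{-k}$. By the Kesten–Stigum theorem (see Lyons et al., 1995), the size of generation $k$ divided by $\mu^k$ has a positive limit almost surely on survival. Hence, the probability that some vertex of generation $k$ has at least $J$ children tends to the survival probability, which exceeds $1/2$.

For fixed $\nu$, we have $\log F_\nu(J+O(1))\sim-J\log J$. It follows that $F_\mu(J)F_\lambda(J-1)=\mu^{-2k+o(k)}$. Also, $\mathbb E[D(3+\lambda F_\lambda(D-2))]=\mu A$. The expected total weight of the spines from the root with $c_k\ge J$ is therefore at most

$$(\mu A)^k\mu^{-2k+o(k)},$$

which tends to zero by (1). Markov's inequality gives the required $k$.

**Branching above the spines.** A *$d$-fan* is a complete ternary tree of depth $d$ in which every leaf starts a spine of length $k$ and weight at most $\eta$. Let $p_d$ be the probability that $\mathcal T^\mu$ contains a $d$-fan at its root. Then $p_0\ge1/2$ and $p_{d+1}=F_{\mu p_d}(3)$. Since $\mu\ge6$ and $F_3(3)>1/2$, we have $p_d\ge1/2$ for all $d$. It remains to show that every $d$-fan is a $(d+k+1,y)$-witness when $d$ is large.

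Fix a $d$-fan. For one of its spines $S$ and $0\le j\le k$, call a rooted tree *$(S,j)$-compatible* if it has a downward path $x_0,\dots,x_r$ from its root, with $r\geq0$, and there are indices $j\le i_0<\dots<i_{r-1}<k$ such that

- $x_l$ has at least $c_{i_l}-1$ children for each $l<r$, and
- $x_r$ has at least $c_k-1$ children.

We have $\mathbb E[D';D'\ge c-1]=\lambda F_\lambda(c-2)$. Summing over the sets of indices gives

$$\Pr\bigl(\mathcal T^\lambda\text{ is }(S,j)\text{-compatible}\bigr)\le F_\lambda(c_k-1)\prod_{i=j}^{k-1}\bigl(1+\lambda F_\lambda(c_i-2)\bigr)\le3^{-j}\eta. \tag{12}$$

Let $u$ be a vertex of the ternary part, at height $j$ above its leaves. Define $\mathcal A_u$ recursively as the set of rooted trees satisfying at least one of the following conditions.

1. We have $j\le k$, and the tree is $(S,j)$-compatible for one of the $3^j$ spines below $u$.
2. We have $j\ge1$, and two distinct children of its root have subtrees in $\mathcal A_{u'}$ and $\mathcal A_{u''}$, for two distinct children $u',u''$ of $u$.

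Let $f_j$ be the maximum of $\Pr(\mathcal T^\lambda\in\mathcal A_u)$ at height $j$. By (12),

$$f_0\le\eta,\qquad f_j\le\eta1_{j\le k}+3\lambda^2f_{j-1}^2.$$

Thus $f_j\le2\eta$ for $j\le k$. In particular, $3\lambda^2f_k\le1/2$, and so $3\lambda^2f_d\le2^{-2^{d-k}}$. Choose $d\ge k$ so that $f_d\le e^{-y}$.

**The witness property.** Let $u$ be the root of a copy of the fan. Suppose, for a contradiction, that $u\sqsubseteq_{d+k+1}x$ but $H_x\notin\mathcal A_u$.

The injection defining $\sqsubseteq$ sends at most one of the three children of $u$ to the parent of $x$. At least two of them are therefore sent to children of $x$. Since condition 2 fails, one of these pairs $(u',x')$ has $H_{x'}\notin\mathcal A_{u'}$. Repeating this step gives a downward path $x=z_d,\dots,z_0$ and a spine $S=(u_0,\dots,u_k)$ with $u_0\sqsubseteq_{k+1}z_0$. Since condition 1 fails along the path, no $H_{z_j}$ with $j\le k$ is $(S,j)$-compatible.

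Following the injections along $S$ produces a walk $w_0=z_0,w_1,\dots,w_k$ with $u_i\sqsubseteq_1w_i$. In particular, $w_i$ has at least $c_i-1$ children. The highest vertex of this walk is $z_j$ for some $j\le k$, and it cannot be reached before time $j$.

Let $x_0=z_j,\dots,x_r=w_k$ be the downward path to the endpoint. For $l<r$, let $i_l$ be the last time at which the walk visits $x_l$. Then $j\le i_0<\dots<i_{r-1}<k$, so $H_{z_j}$ is $(S,j)$-compatible. This is a contradiction. ∎

## G Proof of Lemma 5.5 (Shallow Witnesses)

Suppose that a root has $b$ children whose subtrees are $(h,y)$-witnesses. At least $b-1$ of them must be matched to distinct children of the host vertex. By a union bound, the resulting condition on the host subtree has probability at most $b(\lambda e^{-y})^{b-1}$. If $b\ge y$, the whole tree is therefore an

$$\bigl(h+1,\ b(y-\log\lambda-2)\bigr)\text{-witness}.$$

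Now let $y$ be large. Suppose that $\mathcal T_h^\mu$ is an $(h,y)$-witness with probability $p\ge e^{-\theta y}$, where $0\le\theta\le1$. Put

$$Y=e^{\sqrt y},\qquad b=\Bigl\lceil\frac Y{y-\log\lambda-2}\Bigr\rceil .$$

Then $y\le b\le Y$ and $b=(1+O(1/y))Y/y$. Hence, $\mathcal T^\mu_{h+1}$ is an $(h+1,Y)$-witness with probability at least

$$F_{\mu p}(b)\ge e^{-\mu}(p/b)^b\ge e^{-\mu-b(\theta y+\sqrt y)}\ge e^{-(\theta+2/\sqrt y)Y}. \tag{13}$$

Choose a large constant $Y_*\ge256$. Set $Y_0=2\log n$ and $Y_{i+1}=(\log Y_i)^2$, and let $r$ be the first index with $Y_{r+1}<Y_*$. Then $Y_*\le Y_r<e^{\sqrt{Y_*}}$. Lemma 5.4 supplies a height $h_0$, independent of $n$, at which the tree is an $(h_0,Y_r)$-witness with probability at least $1/2\ge e^{-Y_r/Y_*}$.

Apply (13) a total of $r$ times, starting with $\theta=1/Y_*$. Since $Y_i\ge4Y_{i+1}$, the value of $\theta$ never exceeds $1/Y_*+4/\sqrt{Y_*}$, which is at most $\xi/2$ for large $Y_*$. We obtain an $(h_0+r,2\log n)$-witness with probability at least $n^{-\xi}$.

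To bound $r$, note that $\sqrt{Y_{i+1}}=2\log\sqrt{Y_i}$ and that $2\log(4a)\le4\log a$ for $a\ge4$. By induction, $16\le\sqrt{Y_i}\le4\log^{(i)}n$ for $i\le r$, where $\log^{(i)}$ is the $i$-fold logarithm. Thus $r\le\log^*n$. ∎

## H Proofs of Theorems 4.1 and 4.2

**Theorem 4.1(a).** At $\lambda=\Lambda_\gamma(\mu)$, Lemma A.1 gives

$$\lambda\Pr(D'\ge D-1)=\mu-(1/\gamma-1+o(1))\epsilon\mu .$$

Since $\gamma<1$ and $\epsilon\mu\to\infty$, condition (1) holds for large $\mu$. It also holds for smaller $\lambda$. By continuity, it holds for the pair $(\mu-\zeta,\lambda+\zeta)$ when $\zeta>0$ is small. Apply Lemma 5.5 to this pair with $\xi=\beta/4$, and let $h$ be the resulting height.

By Lemma B.1(ii), whp $P$ contains $\lceil\sqrt m\rceil$ independent trees disjointly. Whp, at least $n^{\beta/4}/3$ of them are $(h,2\log n)$-witnesses. Condition on $P$ and these trees, and let $u$ be the root of a witness.

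The relation $u\sqsubseteq_hv$ depends on $G$ only through the ball of radius $h$ around $v$, and it is preserved when the host is enlarged. By Lemma B.1(i), the probability that this ball is a tree and $u\sqsubseteq_hv$ is at most $n^{-2}$. A union bound shows that whp no such pair $(u,v)$ exists.

Thus, the witness roots are related only to vertices whose balls contain a cycle. By Lemma B.1(iii), whp there are at most $\log n$ such vertices. No injection is possible, so ASIF rejects. Additional rounds can only shrink the relation. ∎

**Theorem 4.1(b).** Fix $\gamma'\in(1,\gamma)$. For small $\zeta$, we have $\lambda-2\zeta\ge\Lambda_{\gamma'}(\mu+\zeta)$. Lemma 5.2 gives $M\le2$ in Lemma 5.1, and $4^h=n^{o(1)}$. ∎

**Theorem 4.2.** Choose $\zeta\in(0,1]$ with $\mu+\zeta<\lambda-2\zeta$. For a large constant $C'$, Lemma 5.3 gives $M\le\log n$ whenever $h\le\log^*n-C'$. Then $(2M)^h=n^{o(1)}$, and Lemma 5.1 applies. ∎

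## I Proofs for Section 6

**Theorem 6.1.** For (a), call a tree *obstructed* if, for every $y$, its truncation at some depth $h$ is an $(h,y)$-witness. These events decrease with $y$, so Lemma 5.4 shows that $\mathcal T^\mu$ is obstructed with probability at least $1/2$. Generation sizes diverge on survival. Hence, almost surely on survival, some vertex $u$ has an obstructed descendant tree. For each vertex $x$ of $\mathcal T^\lambda$, the probability that $u\sqsubseteq_hx$ for all $h$ is zero. There are countably many such vertices, so almost surely $u$ has no possible image.

For (b), Jensen's inequality and Lemma 5.2 give $\mathbb E\,q_\lambda(\mathcal T_h^\mu)\ge1/M_h\ge1-\epsilon$. The embedding events decrease with $h$, so all truncations embed with probability at least $1-\epsilon$. Both trees are locally finite, and König's lemma yields an embedding of the whole tree. ∎

**Corollary 6.2.** A supercritical random graph whp has a unique component of linear size, and each other component has at most one cycle (Janson et al., 2000, Chapter 5). Since $P$ has at least $2m$ edges, its largest component has at least twice as many edges as vertices. The count in Section 3.2 therefore applies to this component. Acceptance passes to components because their labels are unchanged.

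For rejection, write $P$ as the union of $P_0\sim\mathcal G(m,(\mu-\zeta)/m)$ and an independent graph with edge probability at least $\zeta/m$. For small $\zeta$, the proof of Theorem 4.1(a) finds $n^{\beta/4}/3$ witness roots in $P_0$. Each root outside the giant component of $P_0$ is joined to it independently with probability bounded away from zero. Whp, a constant fraction of the roots therefore lie in the giant component of $P$, and the same argument gives rejection. ∎

**Proposition 6.3.** Choose an even integer $J>2$ so large that

$$\chi:=\lambda\Bigl(\frac{2e\lambda}{J-2}\Bigr)^{(J-2)/2}<\min\{1/2,\,e^{-2/c}\}.$$

With probability bounded away from zero, the first half of the vertices of $P$ contains a triangle, and each vertex of that triangle has at least $J$ neighbors in the second half.

If a vertex of this triangle satisfies $u\sqsubseteq_hv$, then two distinct neighbors of $v$ are related by $\sqsubseteq_{h-1}$ to the other two vertices. Iterating gives a non-backtracking walk on $h$ vertices of degree at least $J$. Thus, $G$ contains an $h$-vertex path or a cycle, all of whose degrees are at least $J$.

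A path or cycle on $k$ such vertices needs at least $k(J-2)/2$ further edges among at most $kn$ incident pairs. This has probability at most $(\chi/\lambda)^k$. The expected number of these paths and cycles is therefore at most

$$n\chi^h+\sum_{k\ge3}\chi^k\le\frac14+o(1).$$

Since $P$ and $G$ are independent, ASIF rejects with probability bounded away from zero. ∎
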